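\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{The Finite Part of the Denoising Loss:\\ Data Manifolds from the Loss Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For continuous data, the irreducible part of the denoising score-matching loss diverges as the noise level $\sigma$ tends to zero. If the data lie on manifolds, the loss that the optimal denoiser accumulates on one sample is $k\log(1/\sigma)$ plus a convergent term, where $k$ is the local dimension. We prove the converse for every probability distribution on $\R^d$. If subtracting some multiple of $\log(1/\sigma)$ leaves a finite limit at almost every sample, then the multiple is an integer and the distribution has a density on a countable union of $C^1$ submanifolds. In this sense the manifold hypothesis is necessary and sufficient for removing the noise cut-off from the per-sample diffusion loss.

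The result is a counterpart, for a nonlinear functional, of the density theorems of Marstrand and Preiss. It needs only one geometric sequence of noise levels, and for integer slopes it tolerates a fixed error. The proof applies the chain rule for relative entropy to a projection of the data. We also obtain a version for a finite range of noise levels, with constants independent of the length of the range, and a version for trained denoisers with finite excess loss. Finally, we show that the averaged loss cannot replace the per-sample loss: a Cantor set and a circle can have the same averaged floor up to a vanishing error.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Diffusion models are trained by denoising \cite{Vincent,Ho,Song}, and even the best denoiser has a positive loss. Raju and Zhang \cite{RZ} study this \emph{loss floor}. They identify it with an integrated Fisher--Rao metric and, under the likelihood weighting, with the mutual information between the data and the noisy state. Using \cite{WuVerdu}, they observe that its divergence at high signal-to-noise ratio (SNR) is governed by the information dimension of the data.

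Dimension matters here because of the manifold hypothesis, according to which data lie on a low-dimensional manifold or on a union of such manifolds \cite{FMN,Brown}. A substantial literature assumes this hypothesis and derives the small-noise behaviour of the density, the score or the loss \cite{LIDL,Stanczuk,FLIPD,Leung,Yeats,Brosse}. In practice the inference runs the other way: one observes a denoiser and draws conclusions about the data. A dimension does not justify such conclusions, since fractals have dimensions too, including integer ones. We ask whether the loss can certify that the manifolds exist.

It can, provided that it is read one sample at a time. Let $\mu$ be the data distribution. Let $F(y,\sigma)$ be the loss that the optimal denoiser accumulates on the sample $y$ down to noise level $\sigma$, so that the average of $F$ over $y$ is the floor of \cite{RZ}. Our main result, Theorem~\ref{thm:main}, is that for an arbitrary $\mu$ on $\R^d$,
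\begin{equation}
\label{eq:intro}
\begin{gathered}
F(y,\sigma)=\kappa(y)\log\frac1\sigma+c(y)+o(1)\quad\text{for $\mu$-almost every $y$}\\
\Longleftrightarrow\quad
\text{$\mu$ has a density on a countable union of $C^1$ submanifolds.}
\end{gathered}
\end{equation}
In the first line, $\kappa(y)$ and $c(y)$ are arbitrary real numbers. They turn out to be
\begin{equation}
\label{eq:intro2}
\kappa(y)=k,\qquad c(y)=-\log p(y)-\frac k2\log(2\pi e),
\end{equation}
where $k$ is the dimension of the manifold through $y$ and $p$ is the density on it. No moment, smoothness or doubling condition is imposed.

Two further results accompany Eq.~\eqref{eq:intro}. If the noise-prediction loss of a sample merely levels off at high SNR, its plateau is almost surely an integer (Theorem~\ref{thm:integer}). If the loss curves of most samples stay close to lines of integer slope between $\sigma_{\max}$ and $\sigma_{\min}$, then most of the data lie within $O(\sigma_{\min})$ of a family of Lipschitz graphs whose number does not depend on $\sigma_{\min}$ (Theorem~\ref{thm:finite}).

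The closest earlier results belong to geometric measure theory. Suppose that $\mu(B(y,r))/r^\kappa$ has a positive finite limit almost everywhere. Marstrand \cite{Marstrand64} proved that $\kappa$ is an integer, and Preiss \cite{Preiss} proved that $\mu$ is rectifiable. Their hypothesis is linear in $\mu$. Both Preiss's proof and Pigati's recent simplification \cite{Pigati} work with Gaussian averages and moments of the measure, which this hypothesis controls. The denoising loss is instead an average over the noise of a \emph{logarithm} of the smoothed measure, and it prescribes neither masses of balls nor moments. We do not use Preiss's theorem.

Our argument starts at a scale where the data are nearly flat and projects them onto the approximating plane. Projection discards information, so above each sample the projected density is at least the value prescribed by the loss. Conservation of mass says that it has this value on average. Little information can therefore have been discarded, and this confines the data to a graph. The difficulty is that the lower bound is known only above the data, so holes in the projection might offset a surplus elsewhere. The central estimate, Lemma~\ref{lem:key}, shows that deficits are of smaller order than surpluses.

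Section~\ref{sec:sample} defines the per-sample floor and evaluates it on manifolds. Section~\ref{sec:slope} proves that its slope is an integer. Section~\ref{sec:rect} develops the projection argument and proves Eq.~\eqref{eq:intro}. Section~\ref{sec:cons} treats finite SNR ranges, trained denoisers and the averaged floor, and Section~\ref{sec:disc} discusses related work and limitations.

\section{From the Averaged Floor to the Floor of a Single Sample}
\label{sec:sample}

This section defines the floor of one sample, shows that it behaves well under magnification of the data, and evaluates it on manifolds. Throughout, $B(y,r)$ is an open ball, $B_r=B(0,r)$, $\cH^k$ is Hausdorff measure, and $w$ is a standard Gaussian vector. Convergence of measures is tested against continuous functions of compact support. We fix $q>1$ and the grid of noise levels
\[
\cR=\{q^n:n\in\mathbb Z\}.
\]

\subsection{The per-sample floor}

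After rescaling, every affine Gaussian corruption has the form $x=y+\sigma w$, with SNR $\lambda=\sigma^{-2}$. For a nonzero measure $\nu$ on $\R^d$ of polynomial growth, put $Z_\nu(x,r)=\int e^{-|x-z|^2/2r^2}\nu(dz)$ and
\begin{equation}
\label{eq:F}
F_\nu(y,r)=-\frac d2-\E\log Z_\nu(y+rw,r)
=-\E\log\int \exp\Big(\frac{w\cdot(z-y)}{r}-\frac{|z-y|^2}{2r^2}\Big)\nu(dz).
\end{equation}
The \emph{per-sample floor} is $F=F_\mu$. If $P_\sigma$ denotes the noisy marginal, then
\[
F(y,\sigma)=D_{KL}\big(\cN(y,\sigma^2I)\,\|\,P_\sigma\big),\qquad \E_{y\sim\mu}F(y,\sigma)=I(y;x).
\]
Let $m_\lambda(x)=\E[y\mid x]$ be the optimal denoiser. Differentiating the last expression in Eq.~\eqref{eq:F} and integrating by parts in $w$ gives the known pointwise I--MMSE relation \cite{Verdu,Kong},
\begin{equation}
\label{eq:immse}
\frac{dF(y,\sigma)}{d\log\lambda}=\frac12S_y(\lambda),\qquad
S_y(\lambda):=\lambda\,\E_w\big|y-m_\lambda(y+\sigma w)\big|^2 .
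\end{equation}
Thus $S_y$ is the usual noise-prediction loss on the sample $y$, and $F$ is its integral under the likelihood weighting. The average of $S_y$ is the information spectrum of \cite{RZ}.

Given an exponent $\kappa$, the \emph{blow-up} of $\nu$ at $(y,r)$ is $\nu^{y,r}(A)=r^{-\kappa}\nu(y+rA)$. We write
\[
\Theta_\nu(y,r)=-F_\nu(y,r)-\kappa\log\big(r\sqrt{2\pi e}\big),
\qquad\text{so that}\qquad
\Theta_{\nu^{y,r}}(z,t)=\Theta_\nu(y+rz,rt).
\]
When an integer dimension $k$ is under discussion, we take $\kappa=k$. A \emph{flat} measure is $p\,\cH^k|_V$, where $p>0$ and $V$ is a $k$-dimensional subspace. A Gaussian integral shows that it has $\Theta=\log p$ on $V$ at every scale.

\subsection{Mass bounds and continuity}

Call a sequence of measures \emph{tame} if $\nu_j(B_R)\le CR^{a}e^{\eps_jR^2}$ for all $R\ge1$, with fixed $C,a$ and with $\eps_j\to0$.

\begin{lemma}[The floor controls mass]
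\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(i)] For all $y$ and all $r,R>0$,
\begin{equation}
\label{eq:mass}
e^{-R^2/2r^2}\,\nu(B(y,R))\;\le\; e^{-F_\nu(y,r)}\;\le\;(e/2)^{d/2}\,Z_\nu(y,\sqrt2\,r).
\end{equation}
\item[(ii)] If $F_{\nu_j}(0,r)\ge-a\log r-C$ for $r\in\cR\cap[1,R_j]$, where $a\ge0$ and $R_j\to\infty$, then $(\nu_j)$ is tame.
\item[(iii)] A tame sequence has a convergent subsequence. Its limit is nonzero if $F_{\nu_j}(0,1)$ is bounded above.
\item[(iv)] If a tame sequence converges to $\nu\neq0$, then $F_{\nu_j}\to F_\nu$ locally uniformly on $\R^d\times(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first inequality in (i), restrict the last integral in Eq.~\eqref{eq:F} to $B(y,R)$ and apply Jensen's inequality to the normalized restriction. For the second, use $\E\log Z\le\log\E Z$. Part (ii) follows from the first inequality, with $r$ the largest grid point not exceeding $\min(R,R_j)$.

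Tameness gives local mass bounds and uniformly small Gaussian tails. Hence a subsequence converges to some $\nu$, and $Z_{\nu_j}\to Z_\nu$ locally uniformly. The second inequality in (i) now gives (iii). For (iv), let $(y_j,r_j)\to(y,r)$. For large $j$ we have $|\log Z_{\nu_j}(y_j+r_jw,r_j)|\le C(1+|w|^2)$. The upper bound on $Z$ comes from tameness, and the lower bound from any fixed ball of positive $\nu$-measure. Dominated convergence applies.
\end{proof}

\subsection{Data on manifolds}

A \emph{$k$-graph} is a rotated graph of a $1$-Lipschitz map $\R^k\to\R^{d-k}$. A measure is \emph{$k$-rectifiable} if it is absolutely continuous with respect to $\cH^k$ and is carried by countably many $k$-graphs. Equivalently, it has a density on a countable union of $k$-dimensional $C^1$ submanifolds \cite[Ch.~15]{Mattila}. For $k=0$ this means that it is purely atomic. We call $\mu$ \emph{rectifiable} if it is a sum of $k$-rectifiable measures, $0\le k\le d$. This is the form of the manifold hypothesis used in Eq.~\eqref{eq:intro}.

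Besides the Vitali covering theorem, we use four standard facts about a Radon measure $\nu$ and a Borel set $E$.
\begin{enumerate}
\item[(F1)] Almost every $y\in E$ is a \emph{density point}: $\nu(B(y,r)\setminus E)/\nu(B(y,r))\to0$ as $r\to0$ \cite[Cor.~2.14]{Mattila}.
\item[(F2)] If $\limsup_{r\to0}\nu(B(y,r))/r^k<\infty$ on $E$, then $\nu|_E\ll\cH^k$ \cite[Thm.~6.9]{Mattila}.
\item[(F3)] If $\nu$ is $k$-rectifiable with density $p$, then at almost every $y$ the blow-ups $\nu^{y,r}$ converge to a flat measure $p(y)\cH^k|_{V}$ \cite[Thm.~2.83]{AFP}.
\item[(F4)] A \emph{tangent measure} at $y$ is a nonzero limit of $c_i\nu(y+r_i\,\cdot)$ with $r_i\to0$. At almost every $y$, a tangent measure to a tangent measure, taken at any point of the latter's support, is again a tangent measure of $\nu$ at $y$ \cite[Thm.~14.16]{Mattila}.
\end{enumerate}

\begin{proposition}[The floor on a manifold]
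\label{prop:direct}
If $\mu|_E$ is $k$-rectifiable with density $p$, then for almost every $y\in E$,
\[
F(y,\sigma)=k\log\frac1\sigma-\log p(y)-\frac k2\log(2\pi e)+o(1)\qquad(\sigma\to0).
\]
\end{proposition}

\begin{proof}
By (F1) and (F3), $\mu^{y,\sigma}\to p(y)\cH^k|_V$. These blow-ups are tame because $\sup_r\mu(B(y,r))/r^k<\infty$. Lemma~\ref{lem:basic}(iv) gives $\Theta_\mu(y,\sigma)\to\log p(y)$.
\end{proof}

This is the easy direction of Eq.~\eqref{eq:intro}, and it parallels the expansions in \cite{LIDL,Leung,Yeats}. The next two sections prove the converse.

\section{The Slope of the Floor}
\label{sec:slope}

We first determine the possible slopes. Magnifying the data around a typical sample with a plateau produces a measure on which every sample has exactly the same loss curve. Analyticity then restricts the slope of that curve.

\subsection{Balanced measures}

Call a nonzero measure $\nu$ of polynomial growth \emph{$\kappa$-balanced} if $F_\nu(y,r)+\kappa\log r$ takes a single value for all $y\in\supp\nu$ and $r\in\cR$.

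\begin{lemma}[Limits are balanced]
\label{lem:compact}
Let $(\nu_j)$ be tame and let $E_j$ be Borel sets. Suppose that for every $r\in\cR$:
\begin{enumerate}
\item[(i)] $F_{\nu_j}(0,r)\to c-\kappa\log r$;
\item[(ii)] $F_{\nu_j}(y,qr)-2F_{\nu_j}(y,r)+F_{\nu_j}(y,r/q)\to0$ uniformly in $y\in E_j$;
\item[(iii)] $\nu_j(B_r\setminus E_j)\to0$.
\end{enumerate}
Then a subsequence converges to a $\kappa$-balanced measure $\nu$ with $0\in\supp\nu$. Along it, $F_{\nu_j}(y_j,r)\to c-\kappa\log r$ for every $r\in\cR$ and every bounded sequence $y_j\in E_j$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, a subsequence converges to some $\nu\ne0$ with $F_\nu(0,r)=c-\kappa\log r$ on $\cR$. If $0\notin\supp\nu$, then $Z_\nu(0,r)$ decays faster than every power of $r$ as $r\to0$, contrary to Eq.~\eqref{eq:mass}.

Let $y$ be a limit point of a sequence $y_j\in E_j$. By (iii), every point of $\supp\nu$ is of this kind. By (ii), $F_\nu(y,r)$ is an affine function of $\log r$ on $\cR$. Now let $r\to\infty$ in $\cR$. By Lemma~\ref{lem:basic}, the measures $\nu^{0,r}$ are tame and have a nonzero subsequential limit. Along that subsequence,
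\[
F_\nu(y,r)-F_\nu(0,r)=F_{\nu^{0,r}}(y/r,1)-F_{\nu^{0,r}}(0,1)\longrightarrow0 .
\]
The two affine functions therefore coincide, which proves both assertions.
\end{proof}

In particular, any sequence of blow-ups of a $\kappa$-balanced measure, taken at support points and grid scales, has a $\kappa$-balanced subsequential limit. The next proof adapts the analyticity argument of Kirchheim and Preiss \cite{KP}.

\begin{lemma}[Balanced measures have flat blow-ups]
\label{lem:flat}
If $\nu$ is $\kappa$-balanced, then $\kappa\in\{0,\dots,d\}$. At $\nu$-almost every $y$ there are grid scales $r_i\to0$ along which $\nu^{y,r_i}$ converges to a flat measure of dimension $\kappa$.
\end{lemma}

\begin{proof}
The function $F_\nu(\cdot,1)$ is the Gaussian convolution of a function of at most quadratic growth, so it is real-analytic. Suppose first that it is constant. Gaussian convolution is injective on tempered distributions. Applying this twice, $Z_\nu(\cdot,1)$ is constant and $\nu$ is a multiple of Lebesgue measure. Then $\nu$ is flat and $\kappa=d$.

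Otherwise, let $n\ge1$ be the least order of a derivative of $F_\nu(\cdot,1)$ that is nonzero at some $y_0\in\supp\nu$. Some derivative $g$ of order $n-1$ is then constant on $\supp\nu$ and has $\nabla g(y_0)\neq0$. Any limit of blow-ups at $y_0$ along grid scales tending to zero is $\kappa$-balanced and supported on the hyperplane $\nabla g(y_0)^\perp$. By the last expression in Eq.~\eqref{eq:F}, it is also $\kappa$-balanced as a measure on that hyperplane. After at most $d$ repetitions we reach a flat measure, whose dimension must be $\kappa$.

Now start this procedure from a limit of blow-ups at a point $y$ where (F4) holds. The resulting flat measure is a tangent measure of $\nu$ at $y$. Round the corresponding scales to $\cR$ and pass to a subsequence. The blow-ups $\nu^{y,r_i}$ then have a nonzero limit, which is a multiple of this flat measure.
\end{proof}

\subsection{Plateaus are integers}

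\begin{theorem}[No fractional plateaus]
\label{thm:integer}
Let $\mu$ be any probability measure on $\R^d$. At $\mu$-almost every $y$ for which
\[
\kappa(y)=\lim_{\sigma\to0,\ \sigma\in\cR}\frac{F(y,\sigma/q)-F(y,\sigma)}{\log q}
\]
exists and is finite, $\kappa(y)\in\{0,\dots,d\}$. In particular this holds for any finite limit of $S_y(\lambda)$ as $\lambda\to\infty$.
\end{theorem}

\begin{proof}
Otherwise Egorov's theorem gives a set $E$ of positive measure on which the convergence is uniform and $\kappa\notin\{0,\dots,d\}$. Take a density point $y\in E$ and grid scales $r_j\to0$, and set
\[
\nu_j=e^{F(y,r_j)}\mu(y+r_j\,\cdot),\qquad E_j=(E-y)/r_j .
\]
Then $F_{\nu_j}(z,r)=F(y+r_jz,r_jr)-F(y,r_j)$. The sequence is tame by Lemma~\ref{lem:basic}(ii) with $a=\kappa(y)+1$. Conditions (i) and (ii) of Lemma~\ref{lem:compact} follow from uniform convergence, and (iii) from (F1) and tameness. So a $\kappa(y)$-balanced measure exists, contrary to Lemma~\ref{lem:flat}. The last assertion follows from Eq.~\eqref{eq:immse}.
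\end{proof}

If $S_y(\lambda)\to\kappa<\infty$, then Eq.~\eqref{eq:mass} gives $\log\mu(B(y,r))/\log r\to\kappa$. On data of fractional local dimension, therefore, almost no sample has a plateau, whatever the averaged spectrum does.

\section{The Floor as a Certificate of Geometry}
\label{sec:rect}

Flatness along a sequence of scales does not produce a manifold, because the data may bend or split at the other scales. We now use the constant term of the loss to control all scales together. The longer proofs are in Appendices~\ref{app:key}--\ref{app:local}.

\subsection{The chain rule for a projection}

Fix a subspace $V$ of dimension $k\ge1$, with Lebesgue measure $\cL$, and write $z=(z^\parallel,z^\perp)\in V\times V^\perp$. Let $\varrho$ be the projection of $\nu$ onto $V$, assumed to have polynomial growth. Let $\phi_t$ be the density of $\cN(0,t^2I)$ on $V$, and call $u(v,t)=(\varrho*\phi_t)(v)$ the \emph{heat extension} of $\varrho$. By the definition of $\Theta$ and Jensen's inequality,
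\begin{equation}
\label{eq:jensen}
\Theta_\varrho(v,t)=\E\log u(v+tw,t)\le\log u(v,\sqrt2\,t).
\end{equation}
For $x\in V$, let $\nu_x\propto e^{-|x-z^\parallel|^2/2t^2}\nu(dz)$ be the posterior given the tangential observation alone. Let $Q_x=\int\cN(z^\perp,t^2I)\,\nu_x(dz)$ be the resulting prediction of the normal observation.

\begin{lemma}[Discarded information controls height]
\label{lem:chain}
For all $y$ and $t$,
\begin{equation}
\label{eq:chain}
\Theta_\varrho(y^\parallel,t)-\Theta_\nu(y,t)=J(y,t):=\E_{x\sim\cN(y^\parallel,t^2I)}\,D_{KL}\big(\cN(y^\perp,t^2I)\,\|\,Q_x\big)\ge0 .
\end{equation}
There are absolute constants $\eta_*,C>0$ such that, if $|y^\parallel-z^\parallel|\le t$ and $J(y,t),J(z,t)\le\eta\le\eta_*$, then $|y^\perp-z^\perp|\le C\sqrt\eta\,t$.
\end{lemma}

\begin{proof}
The identity follows from $Z_\nu((x,x^\perp),t)=Z_\varrho(x,t)\,(2\pi t^2)^{(d-k)/2}Q_x(x^\perp)$. For the second claim, the minimum of the measures $\cN(y^\parallel,t^2I)$ and $\cN(z^\parallel,t^2I)$ has mass at least $1/2$. Compare both normal Gaussians with $Q_x$ in total variation, and integrate over $x$ against this minimum. Pinsker's inequality gives
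\[
\tfrac12\,\mathrm{TV}\big(\cN(y^\perp,t^2I),\cN(z^\perp,t^2I)\big)\le2\sqrt{\eta/2}.
\]
This total variation is at least a constant times $\min(1,|y^\perp-z^\perp|/t)$.
\end{proof}

\subsection{Deficits are smaller than surpluses}

If $\Theta_\nu=0$ on $\supp\nu$, then Eq.~\eqref{eq:chain} says that the projected density is at least one in an averaged sense, but only at points of the projected support. This alone is weak: equal point masses on a fine lattice, with average density one, have the same property at small scales. The height bound supplies a matching upper estimate. Together the two estimates force $\varrho-\cL$ to be nonnegative to leading order. Put
\[
\omega(v,t)=1+\frac{(1+|v|)^2}{t^2},\qquad \|\xi\|_r=\max_{0\le i\le4}r^i\|\nabla^i\xi\|_\infty .
\]

\begin{lemma}[Almost positivity]
\label{lem:key}
For all $C_0,\eps>0$ there is $\eta_0=\eta_0(k,q,C_0,\eps)>0$ with the following property. Let $0<\eta\le\eta_0$, and let $\varrho$ be a measure on $V$ with heat extension $u$. Suppose that
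\begin{enumerate}
\item[(i)] $|u(v,t)-1|\le\eta$ whenever $t\ge1+|v|$;
\item[(ii)] $0\le\Theta_\varrho(v,t)\le C_0\,\eta\,\omega(v,t)$ whenever $v\in\supp\varrho$ and $t\in\cR$.
\end{enumerate}
Then $\int\xi\,d(\varrho-\cL)\ge-\eps\eta\,\|\xi\|_1$ for every nonnegative $\xi\in C_c^4(B_1)$.
\end{lemma}

The gain is the factor $\eps$. If we descend through the scales until the projected density first deviates from one by $\eta$, the deficits at that scale have size only $\eps\eta$. Conservation of mass then allows such deviations on only a fraction $O(\eps)$ of the plane.

\subsection{From one flat scale to a graph}

A stopping-time argument makes the last remark precise.

\begin{proposition}[Flatness propagates]
\label{prop:graph}
Let $\nu_j$ be finite measures converging to $\cH^k|_V$. Let $E_j$ be Borel sets with $\nu_j(B_{10}\setminus E_j)\to0$, and let $0<\ell_j\to0$. Suppose that
\[
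\sup\big\{|\Theta_{\nu_j}(y,r)|:\ y\in E_j\cap B_{10},\ r\in\cR\cap[\ell_j,1]\big\}\longrightarrow0 .
\]
Then for any $K_j\to\infty$ there are $k$-graphs $G_j$ with $\nu_j\{y\in B_1:\dist(y,G_j)>K_j\ell_j\}\to0$.
\end{proposition}

No relation is assumed between $\ell_j$ and the other rates of convergence, so the number of intervening scales is unrestricted. Lemma~\ref{lem:flat} lets us remove the flatness hypothesis.

\begin{proposition}[Local structure]
\label{prop:local}
For every $\eps>0$ there is $N=N(d,q,\eps)$ with the following property. Let $\nu\ne0$ be a finite measure, $E\ni0$ a Borel set and $\ell>0$. Suppose that $\nu(B_N\setminus E)\le\nu(B_1)/N$, and that each $y\in E$ has $k(y)\in\{1,\dots,d\}$ and $c(y)\in\R$ with
\[
|F_\nu(y,r)+k(y)\log r-c(y)|\le1/N\qquad\text{for all }r\in\cR\cap[\ell,N].
\]
Then there are at most $N$ graphs such that every $y\in B_1$, outside a set of measure at most $\eps\nu(B_1)$, belongs to $E$ and lies within $N\ell$ of one of these graphs of dimension $k(y)$.
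\end{proposition}

\subsection{The characterization}

\begin{theorem}[The floor has a finite part exactly on manifolds]
\label{thm:main}
There is $\delta=\delta(d,q)>0$ such that the following are equivalent for every probability measure $\mu$ on $\R^d$.
\begin{enumerate}
\item[(a)] $\mu$ is rectifiable.
\item[(b)] For almost every $y$ there is a real $\kappa(y)$ such that $F(y,\sigma)+\kappa(y)\log\sigma$ has a finite limit as $\sigma\to0$ in $\cR$.
\item[(c)] For almost every $y$ there are $k(y)\in\{0,\dots,d\}$ and $c(y)\in\R$ such that
\[
|F(y,\sigma)+k(y)\log\sigma-c(y)|\le\delta\qquad\text{for all sufficiently small }\sigma\in\cR .
\]
\end{enumerate}
For arbitrary $\mu$, the sets of samples with the properties in (b) and (c) agree up to a null set, and the restriction of $\mu$ to either is its largest rectifiable part. On that part, the slope and the limit in (b) are given by Eq.~\eqref{eq:intro2}.
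\end{theorem}

\begin{proof}
Let $\delta=1/N$, where $N=N(d,q,1/2)$ comes from Proposition~\ref{prop:local}. Almost every point of a rectifiable part has property (b), by Proposition~\ref{prop:direct}. Almost every point with property (b) has property (c), by Theorem~\ref{thm:integer}. It remains to show that $\mu$ is $k$-rectifiable on the Borel set $A_k$ where (c) holds with $k(y)=k$.

For $k=0$, the right side of Eq.~\eqref{eq:mass} shows that each point of $A_0$ is an atom. Let $k\ge1$ and $y\in A_k$. The left side of Eq.~\eqref{eq:mass} gives $\mu(B(y,r))\le C_yr^k$ for all $r$, so $\mu|_{A_k}\ll\cH^k$ by (F2). The right side then gives, for small $r\in\cR$ and all $R\ge1$,
\[
c_yr^k\le\mu(B(y,Rr))+C_y'r^ke^{-R^2/8}.
\]
Taking $R$ large shows that $\mu(B(y,r))\asymp r^k$ as $r\to0$.

Suppose that $\mu|_{A_k}$ is not carried by countably many $k$-graphs. By exhaustion, some $E\subset A_k$ of positive measure meets every $k$-graph in a null set. Shrink $E$ so that the inequality in (c) holds below a common noise level, and take a density point $y\in E$. Since $\mu(B(y,r))\asymp r^k$, for one sufficiently small $r\in\cR$ the pair $\nu=\mu^{y,r}$, $E'=(E-y)/r$ satisfies the hypotheses of Proposition~\ref{prop:local} for every $\ell>0$. Hence for each $\ell$ there is a $k$-graph $G_\ell$ with
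\[
\nu\{z\in E'\cap B_1:\dist(z,G_\ell)\le N\ell\}\ge\nu(B_1)/2N .
\]
By the Arzel\`a--Ascoli theorem, $G_\ell$ converges locally to a $k$-graph $G$ along some sequence $\ell\to0$. The reverse Fatou lemma gives $\nu(E'\cap G)\ge\nu(B_1)/2N>0$, a contradiction.
\end{proof}

\section{Consequences for Training and Evaluation}
\label{sec:cons}

Theorem~\ref{thm:main} concerns the optimal denoiser, single samples and vanishing noise. We now show that the noise need not vanish and that the denoiser need not be optimal, but that single samples are indispensable.

\subsection{A finite range of noise levels}

\begin{theorem}[Manifolds at finite resolution]
\label{thm:finite}
For every $\eps>0$ there is $N=N(d,q,\eps)$ with the following property. Let $0<\sigma_{\min}<\sigma_{\max}\le R$, and let $\mu$ be a probability measure supported in a ball of radius $R$. Suppose that $\mu(E)\ge1-1/N$ and that each $y\in E$ has $k(y)\in\{1,\dots,d\}$ and $c(y)\in\R$ with
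\[
|F(y,\sigma)+k(y)\log\sigma-c(y)|\le1/N\qquad\text{for all }\sigma\in\cR\cap[\sigma_{\min},\sigma_{\max}].
\]
Then there are at most $N(R/\sigma_{\max})^d$ graphs such that, outside a set of probability at most $\eps$, every sample $y$ lies within $N\sigma_{\min}$ of one of these graphs of dimension $k(y)$.
\end{theorem}

\begin{proof}
Take $N_0$ from Proposition~\ref{prop:local} with accuracy $3^{-d-1}\eps$. Let $r$ be the largest grid scale with $N_0r\le\sigma_{\max}$, and let $\{y_i\}$ be a maximal $r$-separated subset of $E$. It has at most $(3qN_0R/\sigma_{\max})^d$ points. The balls $B(y_i,r)$ cover $E$ with overlap at most $3^d$, and the balls $B(y_i,N_0r)$ have overlap at most $(3N_0)^d$.

Discard the balls $B(y_i,r)$ for which $\mu(B(y_i,N_0r)\setminus E)>\mu(B(y_i,r))/N_0$. Their total mass is at most $N_0(3N_0)^d/N$. In each remaining ball, apply Proposition~\ref{prop:local} to $\mu(y_i+r\,\cdot)$ with $\ell=\sigma_{\min}/r$. The exceptional sets have total mass at most $\eps/3$. Any sufficiently large $N$ now works.
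\end{proof}

Neither the tolerance nor the number of graphs depends on $\sigma_{\min}$. Extending the range over which the loss curves stay straight therefore places the data in thinner neighbourhoods of the same number of graphs.

\subsection{Trained denoisers}

Raju and Zhang recommend judging a model by its loss after subtraction of the floor. Whenever this excess stays finite, the model's own per-sample loss detects the manifolds.

\begin{proposition}[Finite excess suffices]
\label{prop:trained}
Let $\hat m_\lambda(x)$ be a measurable denoiser with $\int_{\lambda_0}^\infty\E|\hat m_\lambda(x)-m_\lambda(x)|^2d\lambda<\infty$ for some $\lambda_0>0$, and put
\[
\hat F(y,\sigma)=\frac12\int_{\lambda_0}^{\sigma^{-2}}\E_w\big|y-\hat m_\lambda(y+\lambda^{-1/2}w)\big|^2d\lambda .
\]
Then $\hat F(y,\sigma)-F(y,\sigma)$ has a finite limit as $\sigma\to0$, for almost every $y$. Consequently the equivalence in Theorem~\ref{thm:main} holds with $\hat F$ in place of $F$.
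\end{proposition}

\begin{proof}
Realize all noise levels together as $x_\lambda=y+W_\lambda/\lambda$, where $W$ is a Brownian motion independent of $y$. For $\lambda\ge\lambda_0$, the innovation $d\tilde W=dW+(y-m_\lambda)\,d\lambda$ is a Brownian motion in the filtration of the observations. With $e=m_\lambda(x_\lambda)-\hat m_\lambda(x_\lambda)$,
\[
\int_{\lambda_0}^{\Lambda}\big(|y-\hat m_\lambda|^2-|y-m_\lambda|^2\big)d\lambda
=\int_{\lambda_0}^{\Lambda}|e|^2d\lambda+2\int_{\lambda_0}^{\Lambda}e\cdot d\tilde W-2\int_{\lambda_0}^{\Lambda}e\cdot dW .
\]
Each stochastic integral is an $L^2$-bounded martingale in its own filtration. So the right side converges almost surely as $\Lambda\to\infty$, and its absolute value has an integrable supremum by Doob's inequality. Condition on $y$, apply dominated convergence, and use Eq.~\eqref{eq:immse}.
\end{proof}

\subsection{What the averaged floor cannot see}

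\begin{proposition}[A Cantor set with the floor of a circle]
\label{prop:cantor}
There is a probability measure on $\R^2$ with no rectifiable part whose averaged floor differs by $o(1)$, as $\lambda\to\infty$, from that of the uniform distribution on a circle.
\end{proposition}

\begin{proof}
Place squares of sides $(r_i)=(\frac13,\frac13,\frac16,\frac16)$ in the corners of the unit square. Let $\mu$ be the self-similar measure that gives them the weights $r_i$. Then $\mu(B(y,r))\asymp r$ for $y\in\supp\mu$ and $r\le1$. Each such ball contains a similar copy of $\mu$ of comparable size and mass. Hence no limit of blow-ups is flat, and $\mu$ has no rectifiable part by (F1) and (F3).

Let $I(\lambda)$ be the averaged floor. Let $z(\lambda)$ be the information that the noisy state carries about which corner contains $y$, and put $H=-\sum r_i\log r_i$. The chain rule gives
\[
I(\lambda)=z(\lambda)+\sum_ir_i\,I(r_i^2\lambda).
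\]
Here $z\le I\le C\lambda$, and $0\le H-z\le Ce^{-c\lambda}$ by Fano's inequality. Iterating, $I(e^s)=\int z(e^{s-t})\,U(dt)$, where $U$ is the renewal measure of steps of length $2\log(1/r_i)$ taken with probability $r_i$. The steps have mean $2H$ and are non-lattice, since $\log3/\log6$ is irrational.

By the renewal theorem \cite[Ch.~XI]{Feller}, $U[0,s]-s/2H$ converges. So does the convolution of $U$ with the directly Riemann integrable function $z(e^s)-H\mathbf 1_{s\ge0}$. Thus $I(\lambda)=\frac12\log\lambda+c+o(1)$. By symmetry and Proposition~\ref{prop:direct}, a circle of suitable radius has the same expansion.
\end{proof}

By Theorem~\ref{thm:main}, the quantity $F(y,\sigma)+\log\sigma$ keeps oscillating by at least $\delta$ nats at almost every sample from this measure. The oscillations cancel in the average.

\section{Discussion}
\label{sec:disc}

The slope of the per-sample floor measures how mass scales, and its constant term prescribes how much mass there is. A set that bends or splits has surplus mass relative to its projection. Once the constant term is fixed across scales, there is no room for that surplus.

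\subsection{Scope and relation to prior work}

The new results are Theorems~\ref{thm:integer}, \ref{thm:main} and~\ref{thm:finite}, together with the estimate in Lemma~\ref{lem:key}. The averaged floor and its relation to dimension are treated in \cite{GSV,WuVerdu,RZ}, and Wu and Verd\'u \cite{WuVerdu} also discuss its oscillation on self-similar measures. Equation~\eqref{eq:immse} is from \cite{Verdu,Kong}. Yeats et al.\ \cite{Yeats} proposed the per-sample denoising loss as an estimator of local dimension. That work and \cite{LIDL,Stanczuk,FLIPD,Leung,Brosse} take the manifold as given.

The statements are modelled on those of Marstrand \cite{Marstrand64} and Preiss \cite{Preiss}, and the tolerance in Theorem~\ref{thm:main}(c) has an analogue in Preiss's work. Other characterizations of rectifiability assume a finite square function of densities \cite{TolsaToro}, of monotone transformations of densities \cite{Le}, or of Wasserstein distances to flat measures \cite{Dabrowski}. Our hypothesis includes no summability over scales.

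Several parts of the proof adapt known ideas. The analyticity argument comes from \cite{KP}. Comparing a set with its projection goes back to Marstrand and Mattila \cite{Marstrand61,Mattila75}. The stopping function in Appendix~\ref{app:graph} follows David and Semmes \cite{DS}. Linearization by compactness is standard in regularity theory, and Pigati \cite{Pigati} combines a blow-down with the heat semigroup in the linear problem. What we add is the use of the chain rule as a one-sided density bound, and its upgrade to almost positivity. This replaces the classification of limit measures that are flat at large scales.

\subsection{Limitations}

The constants $\delta$ and $N$ come from compactness and depend on the ambient dimension, so Theorem~\ref{thm:finite} is not yet a practical statistical test. The conclusion is first-order regularity, with no bound on curvature or reach. A finite training set is rectifiable of dimension zero, so for empirical distributions only the finite-range theorem is informative. We treat isotropic Gaussian corruption with the likelihood weighting, and Proposition~\ref{prop:trained} needs the excess loss to be finite all the way to zero noise. Finally, we have not determined whether a plateau of $S_y$ alone forces every tangent measure to be flat.

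\subsection{Concluding remarks}

The manifold hypothesis usually enters the theory of diffusion models as an assumption. In its measure-theoretic form it is equivalent to a property of the training objective. The loss of almost every sample can be made independent of the noise cut-off, by subtracting a multiple of the log-SNR, if and only if the data have a density on a countable union of manifolds.

\appendix

\section{Proof of the Almost-Positivity Lemma}
\label{app:key}

We first describe how $\Theta$ linearizes near Lebesgue measure. We then use both bounds in hypothesis (ii) of Lemma~\ref{lem:key} to control $u-1$ at small scales, and the lower bound to fix its sign.

\subsection{Linearization}

\begin{lemma}
\label{lem:lin}
Let $\varrho_j$ be measures on $V$, with heat extensions $u_j$, such that $\varrho_j(B_R)\le CR^k$ for $R\ge1$. Suppose that $\min(|u_j-1|,1)\le e_j\,\omega$ everywhere, where $0<e_j\to0$. Then $\varrho_j\to\cL$. Along a subsequence, $(u_j-1)/e_j$ converges locally uniformly on $V\times(0,\infty)$ to a function $U$ with
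\begin{equation}
\label{eq:semigroup}
U(\cdot,\sqrt{t^2+s^2})=U(\cdot,t)*\phi_s .
\end{equation}
For each $t$, $\Theta_{\varrho_j}(\cdot,t)/e_j\to U(\cdot,\sqrt2\,t)$ locally uniformly.
\end{lemma}

\begin{proof}
Every limit of $\varrho_j$ has heat extension $1$, so $\varrho_j\to\cL$. Fix $t$ and let $j$ be large. For $|v|\le e_j^{-1/4}$ we have $e_j\omega(v,t)\le1/2$, and hence
\[
|u_j-1|\le e_j\omega,\qquad|\log u_j-(u_j-1)|\le e_j^2\omega^2 .
\]
For larger $|v|$ we have $e_j^{-1}\le|v|^4$. The growth bound, together with a lower bound on $\varrho_j(B_1)$, bounds $u_j$ and $|\log u_j|$ by a fixed polynomial in $|v|$. Thus $(u_j(\cdot,t)-1)/e_j$ and $(\log u_j(\cdot,t))/e_j$ are bounded on $V$ by a fixed polynomial, and their difference tends to zero locally uniformly.

Since $t$ is arbitrary, the semigroup property of $u_j$ gives local equicontinuity and hence a convergent subsequence. Dominated convergence gives Eq.~\eqref{eq:semigroup}. It also gives the last claim, because $\Theta_{\varrho_j}(\cdot,t)=(\log u_j(\cdot,t))*\phi_t$.
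\end{proof}

In this situation every point of $V$ is a limit of points of $\supp\varrho_j$. Estimates on $\Theta_{\varrho_j}/e_j$ that hold on the supports therefore pass to $U$ on all of $V$.

\subsection{A bound at all scales}

Suppose that Lemma~\ref{lem:key} fails for some $C_0$ and $\eps$, along a sequence $\varrho_j$ with $\eta_j\to0$. We claim that
\begin{equation}
\label{eq:apriori}
a_j:=\sup_{v,t}\frac{\min(|u_j(v,t)-1|,1)}{\omega(v,t)}=O(\eta_j).
\end{equation}
If not, assume that $a_j/\eta_j\to\infty$. Choose $(v_j,t_j)$ where the ratio is at least $a_j/2$, and choose $r_j\in\cR\cap[t_j,qt_j)$. Put
\[
b_j=(1+|v_j|)/r_j,\qquad e_j=a_j(1+b_j^2)\le a_j\,\omega(v_j,t_j)\le2 .
\]
Let $\tilde\varrho_j$ be the blow-up at $(v_j,r_j)$, with heat extension $\tilde u_j$. By Cauchy--Schwarz, $\omega(v_j+r_jv,r_jt)\le(1+b_j^2)\,\omega(v,t)$. Therefore
\begin{gather}
\min(|\tilde u_j-1|,1)\le e_j\omega,\qquad |\tilde u_j(0,t_j/r_j)-1|\ge e_j/2,\label{eq:resc1}\\
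0\le\Theta_{\tilde\varrho_j}\le C_0\frac{\eta_j}{a_j}\,e_j\,\omega\quad\text{on }\supp\tilde\varrho_j\times\cR .\label{eq:resc2}
\end{gather}
Moreover, $|\tilde u_j(0,t)-1|\le1/4$ for all $t\ge4$. For $t\ge b_j$ this follows from hypothesis (i). For $t<b_j$ it follows from $a_j(1+b_j^2/t^2)\le2e_j/t^2\le1/4$. Hence $\tilde\varrho_j(B_R)\le CR^k$ for $R\ge1$, and a subsequence converges to some $\tilde\varrho\ne0$. By Eq.~\eqref{eq:resc2} and Lemma~\ref{lem:basic}(iv), $\Theta_{\tilde\varrho}=0$ on $\supp\tilde\varrho\times\cR$.

This limit is Lebesgue measure. Indeed, Eq.~\eqref{eq:mass} gives $\tilde\varrho(B(v,r))\le Cr^k$ for all balls, so $\tilde\varrho$ has a bounded density $p$. At a Lebesgue point with $p(v)>0$, Lemma~\ref{lem:basic}(iv) gives $\Theta_{\tilde\varrho}(v,t)\to\log p(v)$ as $t\to0$, so $p(v)=1$. The heat extension of $\tilde\varrho$ is therefore at most one. The equality $\Theta_{\tilde\varrho}(v,1)=0$ at a single point then forces $p=1$ almost everywhere.

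The second bound in Eq.~\eqref{eq:resc1} now shows that $e_j\to0$, so Lemma~\ref{lem:lin} applies to $\tilde\varrho_j$. By Eq.~\eqref{eq:resc2}, $U(\cdot,\sqrt2\,t)=0$ for all $t\in\cR$, and then $U\equiv0$ by Eq.~\eqref{eq:semigroup}. Since $t_j/r_j\in[1/q,1]$, this contradicts Eq.~\eqref{eq:resc1} and proves Eq.~\eqref{eq:apriori}.

\subsection{The sign}

Hypothesis (i) gives $\varrho_j(B_R)\le CR^k$ for $R\ge1$. By Eq.~\eqref{eq:apriori}, Lemma~\ref{lem:lin} applies to $\varrho_j$ with $e_j=C_1\eta_j$, for some constant $C_1$. The lower bound in hypothesis (ii) and Eq.~\eqref{eq:semigroup} give $U\ge0$ everywhere.

Let $\xi_j$ violate the conclusion of Lemma~\ref{lem:key}, with $\|\xi_j\|_1=1$, and set
\[
\Phi_j(s)=\int\xi_j(v)\big(u_j(v,\sqrt s)-1\big)\,dv,\qquad\text{so that}\qquad\Phi_j(0+)<-\eps\eta_j .
\]
Since $U\ge0$, we have $\liminf_j\Phi_j(s)/\eta_j\ge0$ for every fixed $s>0$. On the other hand, for $0<s\le1$,
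\[
\int_{B_1}|u_j(v,\sqrt s)-1|\,dv\le C\eta_j/s .
\]
For $s>5C_1\eta_j$ this follows from Eq.~\eqref{eq:apriori}. For smaller $s$ it holds because the left side is bounded. The heat equation gives $\Phi_j^{(i)}(s)=2^{-i}\int\Delta^i\xi_j\,(u_j(\cdot,\sqrt s)-1)$ for $i=1,2$. Hence $|\Phi_j'(1)|\le C\eta_j$ and $|\Phi_j''(s)|\le C\eta_j/s$. Integrating twice,
\[
|\Phi_j(s)-\Phi_j(0+)|\le C\eta_j\,s\,\big(2+\log(1/s)\big).
\]
For a small fixed $s$ the right side is below $\eps\eta_j/2$. This contradiction proves Lemma~\ref{lem:key}.\qed

\section{Construction of the Lipschitz Graph}
\label{app:graph}

This appendix proves Proposition~\ref{prop:graph}. Constants denoted $C$, $c$ or $C_0$ depend only on $d$ and $q$. Fix $\eps>0$. Then fix $\eta\le\eps$, small in terms of $d$ and $q$, and small enough for Lemma~\ref{lem:key} with the constant $C_0$ found below. It suffices to find, for all large $j$, a graph whose exceptional set has mass at most $C\eps$. Decreasing $K_j$ if necessary, assume that $K_j\ell_j\to0$, and put $h_j=K_j^{1/2}\ell_j$.

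\subsection{Truncation and the stopping scale}

Let $\nu_j'=\nu_j|_{B_{10}}$ and $E_j'=E_j\cap B_9$. Let $\varrho_j$ be the projection of $\nu_j'$, with heat extension $u_j$. Let $\beta_j$ be the projection of the restriction of $\nu_j'$ to $\{z\notin E_j':|z^\parallel|\le8\}$. Then $\varrho_j\to\cL|_{B_{10}}$, and the total mass $\|\beta_j\|$ tends to zero.

Truncation does not affect the loss at small scales:
\begin{equation}
\label{eq:trunc}
\Theta_{\nu_j'}(y_j,r_j)\to0\qquad\text{whenever }y_j\in E_j',\quad r_j\in\cR,\quad\ell_j\le r_j\to0 .
\end{equation}
Indeed, by Lemma~\ref{lem:basic} the blow-ups of $\nu_j$ at $(y_j,r_j)$ are tame and have nonzero subsequential limits. Those of $\nu_j'$ are smaller and have the same limits, so Lemma~\ref{lem:basic}(iv) applies to both.

We can therefore fix $t_*>0$ such that $|\Theta_{\nu_j'}|\le\eta$ on $E_j'\times(\cR\cap[\ell_j,t_*])$ for all large $j$. We also require that $\cL|_{B_{10}}*\phi_t\ge1-\eta/2$ on $\overline{B_6}$ for $t\le t_*$.

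Put $\gamma_j=\|\beta_j\|^{1/2}+1/j$. Call a ball $B(v,t)\subset V$ \emph{bad} if $|v|\le6$, $h_j\le t\le t_*$, and
\[
|u_j(v,t)-1|>\eta\qquad\text{or}\qquad\beta_j(B(v,t))>\gamma_jt^k .
\]
The supremum of the radii of bad balls tends to zero as $j\to\infty$. Define
\[
D(v)=\max\Big\{h_j,\ \sup_{B(v',t)\text{ bad}}\big(t-|v-v'|\big)\Big\}.
\]
This function is $1$-Lipschitz and tends to zero uniformly. If $t>D(v)$, then $B(v,t)$ is not bad.

Let $y\in E_j'$ with $|y^\parallel|\le6$, and let $t\in\cR\cap[D(y^\parallel),t_*/2]$. Equations~\eqref{eq:jensen} and~\eqref{eq:chain}, applied to $\nu_j'$, give $J(y,t)\le2\eta$. For two such points $y$ and $z$, Lemma~\ref{lem:chain} yields
\begin{equation}
\label{eq:height}
|y^\perp-z^\perp|\le C\sqrt\eta\,\big(|y^\parallel-z^\parallel|+D(y^\parallel)\big),
\end{equation}
provided that the bracket is at most $t_*/2q$. Here we take $t$ to be the smallest grid scale that is at least as large as the bracket.

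\subsection{Almost positivity at the stopping scale}

We claim that for large $j$, every $|v|\le5$, $r=D(v)$, and every nonnegative $\xi\in C_c^4(B(v,r))$,
\begin{equation}
\label{eq:pos}
\int\xi\,d(\varrho_j-\cL)\ge-2q^{k+4}\,\eps\eta\,r^k\|\xi\|_r .
\end{equation}
Suppose that this fails at points $v_j$, for infinitely many $j$. Choose $r_j\in\cR\cap[D(v_j),qD(v_j))$ and blow up $\varrho_j$ at $(v_j,r_j)$. In the new coordinates, no ball $B(v,t)$ with $t>1+|v|$ is bad. This and the bounded total mass of $\varrho_j$ give uniform polynomial growth of the blow-ups. A subsequence converges to a measure $\varrho$ satisfying hypothesis (i) of Lemma~\ref{lem:key}. The blow-ups of $\beta_j$ converge to zero.

Hypothesis (i), at $v=0$ and $t=1,2$, implies that $\varrho(B_C)>0$. So there are $y_j\in E_j'$ with $|y_j^\parallel-v_j|\le Cr_j$. Blow up $\nu_j'$ at the point $(v_j,y_j^\perp)$ and scale $r_j$. These blow-ups are tame, because their projections are. Pass to a limit $\nu$. By Eq.~\eqref{eq:height}, the rescaled points of $E_j'$ over any fixed bounded set eventually satisfy
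\begin{equation}
\label{eq:cone}
|z^\perp|\le C\sqrt\eta\,(1+|z^\parallel|),
\end{equation}
and the remaining mass over that set tends to zero. Consequently $\nu$ is supported in the region \eqref{eq:cone}, its projection is $\varrho$, and its support projects onto $\supp\varrho$. Each point of $\supp\nu$ is a limit of rescaled points of $E_j'$. Since $\ell_j/r_j\to0$, Eq.~\eqref{eq:trunc} and Lemma~\ref{lem:basic}(iv) give $\Theta_\nu=0$ on $\supp\nu\times\cR$.

We now verify hypothesis (ii). Let $y\in\supp\nu$, $v=y^\parallel$ and $t\in\cR$. By Eq.~\eqref{eq:chain}, $\Theta_\varrho(v,t)=J(y,t)\ge0$. With $x\sim\cN(v,t^2I)$, convexity of relative entropy and Eq.~\eqref{eq:cone} give
\[
J(y,t)\le\E\int\frac{|y^\perp-z^\perp|^2}{2t^2}\,\nu_x(dz)
\le C\eta\Big(\omega(v,t)+\E\int\frac{|z^\parallel-x|^2}{4t^2}\,\nu_x(dz)\Big).
\]
Let $u$ be the heat extension of $\varrho$. Jensen's inequality, used twice, and $\Theta_\varrho(v,t)\ge0$ give
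\[
\E\int\frac{|z^\parallel-x|^2}{4t^2}\,\nu_x(dz)
\le\E\log\frac{2^{k/2}u(x,\sqrt2\,t)}{u(x,t)}
\le\log\big(2^{k/2}u(v,\sqrt3\,t)\big).
\]
The function $t^ku(v,t)$ is nondecreasing in $t$, so hypothesis (i) gives $u(v,\sqrt3\,t)\le2\,\omega(v,t)^{k/2}$. Hence $J(y,t)\le C_0\eta\,\omega(v,t)$, with $C_0$ independent of $\eta$ and $\eps$.

Lemma~\ref{lem:key} therefore applies to $\varrho$. The blow-ups of $\varrho_j$ converge to $\varrho$ uniformly on test functions $\xi\in C_c^4(B_1)$ with $\|\xi\|_1\le1$. So they eventually satisfy the conclusion of that lemma with $2\eps$ in place of $\eps$. Scaling back gives Eq.~\eqref{eq:pos} at $v_j$, a contradiction.

\subsection{The bad balls cover little of the plane}

Fix a smooth function $\chi$ on $V$ with $\mathbf 1_{B_3}\le\chi\le\mathbf 1_{B_4}$. By the Vitali covering lemma, choose finitely many $v_l\in\overline{B_4}$, with $s_l=D(v_l)$, such that the balls $B(v_l,s_l/50)$ are disjoint and the balls $B(v_l,s_l/10)$ cover $\overline{B_4}$. Then $\sum s_l^k\le C$. Since $D$ is $1$-Lipschitz, the balls $B(v_l,s_l/5)$ have bounded overlap, and any two that meet have comparable radii. So there are smooth $\psi_l\ge0$, supported in these balls, with $\sum\psi_l=\chi$ and $\|\psi_l\|_{s_l}\le C$.

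Write $f=\varrho_j-\cL$. If $\|\zeta\|_{s_l}\le1$ on $B(v_l,s_l/5)$, then Eq.~\eqref{eq:pos} applies to both functions $(1\pm\zeta)\psi_l$ and gives
\begin{equation}
\label{eq:al}
\Big|\int\zeta\psi_l\,df\Big|\le\alpha_l:=\int\psi_l\,df+C\eps\eta\,s_l^k .
\end{equation}
In particular $g=\sum\alpha_l\delta_{v_l}$ is a positive measure. Conservation of mass enters here: since $\int\chi\,df\to0$, we have $\|g\|\le C\eps\eta$ for large $j$.

Let $\Omega$ be the union of the bad balls that meet $B_1$. Each of them lies in a bad ball $B(v',t)$ with $D(v')\le2t$ and $|v'|\le2$. Indeed, a bad ball with $D(v')>2t$ lies in a bad ball of more than twice its radius, and the radii are bounded by $o(1)$.

Consider such a ball, and let $Mg(v)=\sup_s g(B(v,s))/s^k$ denote the maximal function. If the ball is bad because of $\beta_j$, then $M\beta_j\ge c\gamma_j$ on it. Otherwise, apply Eq.~\eqref{eq:al} to suitable multiples of $\phi_t(\cdot-v')$. Since $s_l\le2t+|v_l-v'|$, Gaussian decay gives
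\[
\eta<\Big|\int\phi_t(\cdot-v')\,df\Big|
\le o(1)+C\sum_l\frac{\alpha_l}{t^k}\Big(1+\frac{|v_l-v'|}{t}\Big)^{-k-1}
\le o(1)+C\,Mg(v)
\]
for every $v\in B(v',t)$. The term $o(1)$ is the contribution of $1-\chi$, and it is uniform because $t\to0$. So $Mg\ge c\eta$ on the ball. The weak-type maximal inequality now yields, for large $j$,
\[
\cL(\Omega)\le C\|g\|/\eta+C\|\beta_j\|/\gamma_j\le C\eps .
\]

\subsection{The graph}

On $A=(V\cap B_1)\setminus\Omega$ we have $D=h_j$. Put $h_j'=K_j^{1/4}h_j$, and choose $\tau_j\to0$ so slowly that $\nu_j'\{|y^\perp|>\tau_j\}\to0$. Let
\[
Y=\{y\in E_j':\ \dist(y^\parallel,A)\le h_j',\ |y^\perp|\le\tau_j\}.
\]
Since $h_j'/h_j\to\infty$ and $\|\beta_j\|\to0$,
\[
(1-\eta)\,\cL(A)\le\int_Au_j(v,2h_j)\,dv\le\nu_j(Y)+o(1).
\]
As $Y\subset B_{1+o(1)}$ and $\nu_j\to\cH^k|_V$, it follows that $\nu_j(B_1\setminus Y)\le C\eps$ for large $j$.

For all $y,z\in Y$ we have $|y^\perp-z^\perp|\le\frac12(|y^\parallel-z^\parallel|+h_j')$. When $|y^\parallel-z^\parallel|\le t_*/4q$, this follows from Eq.~\eqref{eq:height}, because $D(y^\parallel)\le2h_j'$ and $\eta$ is small. Otherwise it follows from $\tau_j\to0$. Take a maximal subset of $Y$ whose projections are $h_j'$-separated. It is the graph of a $1$-Lipschitz map on its projection, and Kirszbraun's theorem extends it to a $k$-graph $G_j$. Every point of $Y$ lies within $2h_j'\le K_j\ell_j$ of $G_j$.\qed

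\section{Removal of the Flatness Hypothesis}
\label{app:local}

This appendix proves Proposition~\ref{prop:local}. Suppose that it fails for some $\eps$, along a sequence $(\nu_j,E_j,\ell_j)$ with $N_j\to\infty$. If $N_j\ell_j\ge1$, one plane of each dimension through the origin suffices. So $\ell_j<1/N_j$ for large $j$.

Pass to a subsequence with $k(0)=k$ fixed, and multiply $\nu_j$ by a constant so that $c(0)=-\frac k2\log(2\pi e)$. The sequence is tame by Lemma~\ref{lem:basic}(ii), and it satisfies the hypotheses of Lemma~\ref{lem:compact}. Thus we may assume that $\nu_j\to\nu$, where $\Theta_\nu=0$ on $\supp\nu\times\cR$ and $\nu(B_1)>0$. Apply the last assertion of that lemma at $r=1$ and $r=q$. It shows that, uniformly on $E_j\cap B_{12}$, we have $k(y)=k$ for large $j$ and $c(y)\to c(0)$. Hence $\Theta_{\nu_j}\to0$ uniformly on $(E_j\cap B_{12})\times(\cR\cap[\ell_j,1])$.

Fix $\eps'>0$. By Lemma~\ref{lem:flat}, at $\nu$-almost every $y\in\overline{B_1}$ there are grid scales $r_i\to0$ with $\nu^{y,r_i}\to\cH^k|_V$ for some $V$. The limit has density one because $\Theta_\nu=0$. For all large $i$, the ball $B=B(y,r_i)$ satisfies $\nu(\partial B)\le\eps'\nu(B)$ and
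\[
\limsup_{j\to\infty}\ \inf_{G\text{ a $k$-graph}}\ \nu_j\{z\in B:\dist(z,G)>N_j\ell_j\}<\eps'\nu(B).
\]
Indeed, if the last inequality failed for infinitely many $i$, then for sufficiently fast growing $j(i)$ the measures $\nu_{j(i)}^{y,r_i}$ would contradict Proposition~\ref{prop:graph}, with lower scale $\ell_{j(i)}/r_i$ and $K_i=N_{j(i)}$.

By the Vitali covering theorem for Radon measures \cite[Thm.~2.8]{Mattila}, finitely many of these balls have disjoint closures that lie in $B_2$ and cover $\overline{B_1}$ up to $\nu$-measure $\eps'\nu(B_2)$. The part of $\overline{B_1}$ outside the open balls is compact and has $\nu$-measure at most $2\eps'\nu(B_2)$. Its $\nu_j$-measure is therefore at most $3\eps'\nu(B_2)$ for large $j$.

Choose one graph for each ball. Their number is independent of $j$, so it is eventually below $N_j$. The exceptional set, including $B_1\setminus E_j$, has $\nu_j$-measure at most $4\eps'\nu(B_2)+o(1)$. Since $\liminf\nu_j(B_1)\ge\nu(B_1)>0$, this is less than $\eps\nu_j(B_1)$ when $\eps'$ is small and $j$ is large, a contradiction.\qed

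\end{document}
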